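# Random Field Ising Model in two dimensions: no square cluster size removes the spurious ordered solution of the Cluster Variational Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Bethe and plaquette approximations predict long range order in the two dimensional Random Field Ising Model, where there is none. We prove that square clusters of any size share this defect. Take $\ell\times\ell$ clusters, periodic boundaries, unit coupling and arbitrary fields $|h_i|\le H$. If $H\le\frac2\ell(1-T\ln 26\ell)$, the Kikuchi free energy has a strict local minimum with every spin magnetized, and a local iteration reaches it at a rate independent of the lattice size. For fixed $\ell$ and $T\to0$, this solution persists up to the line $\ell H=2-\frac T2\ln\frac{27}4+o(T)$. On large bimodal instances the line is sharp within the class of *saturated* solutions, defined by a lower bound on conditional beliefs. We also prove that gauge fixed plaquette message passing, started from polarized messages, converges uniformly in the lattice size when $H+\frac32T\le1$. For this start, non convergence does not spread over the whole ordered phase.

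## I. Introduction

In two dimensions, an arbitrarily weak random field destroys the order of the Ising ferromagnet [1,2]. This makes the Random Field Ising Model (RFIM) a strict test for approximate free energies.

Domínguez, Lage-Castellanos and Mulet [3] applied the test to Belief Propagation (BP) and to the plaquette level of the Cluster Variational Method (CVM) [4], which they solved by Generalized Belief Propagation (GBP) [5]. Both methods found magnetized solutions, but the critical line of the plaquette method was lower. GBP also failed to converge in a region that grew with the side $L$ of the lattice. At $T=0.5$ the lower border of this region was fitted by $CL^{-k}$, which led the authors to speculate that it eventually covers the ordered phase.

Two questions follow. How far can larger clusters lower the spurious line? And does GBP at least signal its mistake by failing to converge on large lattices?

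For BP on a ferromagnet, such questions can be approached through monotonicity, which gives extremal fixed points for arbitrary fields [6] and fast convergence for fields of one sign [7]. The negative counting numbers of the CVM obstruct this argument. Schlijper proved convergence of the free energy for certain CVM hierarchies [8,9], but this does not describe local minima. Double loop algorithms converge to a stationary point without identifying it [10]. The convergence of plaquette GBP [11] and the accuracy of large clusters [12] have been studied numerically. We know of no earlier construction of ordered CVM minima that is uniform in the volume and the disorder and covers all cluster sizes.

Here we give such a construction for weak bounded fields and low temperatures. It yields a lower bound on the critical line at every level of the square hierarchy, equal to $2/\ell$ at $T\to0$. As in [3], a phase is called ordered when message passing can settle on a magnetized solution, which need not be the global minimum.

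Three ideas are borrowed. The balance $\ell H=2$ is the one that fixes the critical droplet of Glauber dynamics [13]. Contraction of messages is a standard tool for BP [14]. The link between the linearized iteration and the Hessian is known for the Bethe free energy [15].

Section II defines the model and Section III derives the equations for $\ell\times\ell$ clusters. Section IV constructs the ordered solution and locates the end of the saturated regime. Section V treats the plaquette algorithm of [3], and Section VI concludes.

## II. The Model

We place $N=L^2$ spins on the periodic square lattice, with

$$\mathcal H(\sigma)=-\sum_{\langle ij\rangle}\sigma_i\sigma_j-\sum_ih_i\sigma_i,\qquad |h_i|\le H,\qquad T=1/\beta .$$

In the *bimodal* model of [3], the fields are independent and equal to $\pm H$ with probability $1/2$. Our existence and convergence results hold for every realization.

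We identify a configuration with its set $A$ of minus spins. Its energy relative to the all plus state is

$$E(A)=2|\partial A|+2\sum_{i\in A}h_i ,$$

where $\partial A$ is the set of links with exactly one end in $A$. The natural parameters are

$$\lambda_k=e^{-2\beta(2-kH)} .$$

This is the Boltzmann factor for attaching a layer of $k$ spins to a flat face of a minus droplet, where the field is $-H$.

## III. GBP equations for square clusters

Fix $\ell\ge2$ and $L\ge4\ell$. Call an interval $X$ *long* if it has $\ell$ sites and *short* if it has $\ell-1$, and set $c_X=+1$ and $c_X=-1$ respectively. The regions of the CVM are the rectangles $R=X\times Y$, with counting numbers $c_R=c_Xc_Y$. The word *square* will mean an $\ell\times\ell$ region. For $\ell=2$ the regions are plaquettes, links and sites.

An *arrow* $a:R\to Q$ removes one endpoint from a long factor of $R$. Its *side* is $R\setminus Q$, which has $\ell$ sites if $R$ is a square and $\ell-1$ otherwise. Beliefs $b_R$ are *consistent* if they marginalize along all arrows. On consistent beliefs, the Kikuchi free energy is, up to a constant,

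$$\beta F_\ell[b]=\sum_Rc_R\sum_{A\subseteq R}b_R(A)\,[\beta E(A)+\ln b_R(A)] .$$

If a nonempty set $D$ fits in a square, each of its two projections lies in one more long interval than short intervals. Hence

$$\sum_{R\supseteq D}c_R=1. \tag{1}$$

In particular $\sum_Rc_RE(A\cap R)=E(A)$.

Write positive beliefs as $b_R(A)\propto e^{-\beta E(A)+w_R(A)}$, with $w_R(\emptyset)=0$. A function attached to a region is evaluated on an arbitrary set by intersecting the set with that region. For $a:R\to Q$ and $A\subseteq Q$, put

$$\Gamma_a[w](A)=\ln\sum_{B\subseteq R\setminus Q}t(B)\,e^{w_R(A\cup B)-w_R(A)},\qquad t(B)=e^{-\beta[E(A\cup B)-E(A)]}, \tag{2}$$

and $\bar\Gamma_a=\Gamma_a-\Gamma_a(\emptyset)$. Then $e^{-\Gamma_a(A)}$ is the probability under $b_R$ that the side is all plus, given the configuration $A$ on $Q$. Consistency reads

$$w_Q=w_R+\bar\Gamma_a[w]\quad\text{on subsets of }Q. \tag{3}$$

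Let $n_D(A)$ be the indicator of $D\subseteq A$. The moments $\langle n_D\rangle$, for nonempty $D$ fitting in a square, are free affine coordinates on the positive consistent beliefs. The derivative of $\beta F_\ell$ with respect to $\langle n_D\rangle$ is the coefficient of $n_D$ in

$$\Psi=\sum_Rc_Rw_R .$$

Stationarity therefore means $\Psi\equiv0$. By Möbius inversion, it suffices to check this on sets that fit in a square.

If a long interval $X'\ne X$ meets $X$, exactly one of its endpoints lies outside $X$. Let $X'_-$ be $X'$ without that endpoint, and let $\sum^*_{X'}$ run over these $2\ell-2$ intervals. For either type of $X$ and any function $\phi$,

$$\sum_{X'\cap X\ne\emptyset}c_{X'}\phi(X')=\phi(X)+\sum\nolimits^*_{X'}\,[\phi(X')-\phi(X'_-)] . \tag{4}$$

Indeed, each short interval meeting $X$ occurs once as an $X'_-$, except $X$ itself, which occurs twice when it is short.

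A *message* $\mu_a$ is a function on the subsets of $Q$ that vanishes at $\emptyset$. For $R=X\times Y$ define

$$W_R[\mu]=\sum\nolimits^*_{Y'}\mu_{X\times Y'\to X\times Y'_-}+\sum\nolimits^*_{X'}\sum_{Y'\cap Y\neq\emptyset}c_{Y'}\,\mu_{X'\times Y'\to X'_-\times Y'} . \tag{5}$$

This has fewer than $8\ell^2$ terms.

**Lemma 1.** *For positive consistent beliefs and $\mu=\bar\Gamma[w]$, we have $\Psi=w_R-W_R[\mu]$ on the subsets of every region $R$.*

*Proof.* Let $A\subseteq R$. Only regions meeting $R$ contribute to $\Psi(A)$. Apply (4) in the horizontal direction, and then in the vertical direction to the remaining term $\sum_{Y'}c_{Y'}w_{X\times Y'}(A)$. Each difference that appears is taken along an arrow $a$ whose side misses $A$. By (3), it equals $-\mu_a(A)$. ∎

Every positive stationary point thus gives a fixed point of the local iteration

$$\mu\ \longleftarrow\ \Phi(\mu)=\bar\Gamma\big[W[\mu]\big]. \tag{6}$$

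We prove the converse below for the fixed point that we construct. The update (6) differs from the usual parent-to-child rule, which is treated for $\ell=2$ in Section V.

## IV. Results for single instances

### Phase Diagram

Call positive beliefs *$\kappa$-saturated* if, for every arrow $R\to Q$ and every configuration on $Q$, the side is all plus with conditional probability at least $\kappa$. Such beliefs give every minus droplet a definite chance of stopping at the next layer.

**Theorem 1.** *Let $\ell\ge2$ and $0<\varepsilon<1$, and suppose that*

$$\lambda_\ell\le\frac4{27}(1-\varepsilon),\qquad \lambda_{\ell-1}\le\frac{\varepsilon}{2\cdot10^5\,\ell^4}. \tag{7}$$

*For every $L\ge4\ell$ and all fields $|h_i|\le H$, the iteration (6) started at $\mu=0$ converges geometrically, with ratio at most $1-\varepsilon/3$. The limiting beliefs are consistent and $\frac23$-saturated. They are a local minimum of $F_\ell$ with positive definite Hessian, and all their magnetizations satisfy $m_i>0.999$.*

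Taking $\varepsilon=1/2$ and using $26^4>4\cdot10^5$, we see that (7) holds whenever

$$H\le\frac2\ell\,\big(1-T\ln(26\ell)\big). \tag{8}$$

So the critical line of level $\ell$ cannot lie below (8).

For fixed $\ell$ and small $T$ we get more. The first condition in (7) gives $H<2/\ell$, hence $\lambda_{\ell-1}\le e^{-4\beta/\ell}$, and the second condition follows. The ordered solution therefore exists up to

$$\ell H=2-\frac T2\ln\frac{27}4+o(T). \tag{9}$$

Both constants in (9) are sharp for saturated solutions.

**Theorem 2.** *Fix $\ell\ge2$, $\varepsilon>0$ and $0<\kappa<1$. There are $T_0>0$ and $k$ with the following property. If $T\le T_0$, $\lambda_\ell\ge\frac4{27}(1+\varepsilon)$, and the field equals $-H$ on some $k\times k$ box, then $F_\ell$ has no $\kappa$-saturated stationary point.*

A bimodal instance contains such a box with probability at least $1-(1-2^{-k^2})^{\lfloor L/k\rfloor^2}$, which tends to one as $L\to\infty$.

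### The ordered solution: proof of Theorem 1

**Step 1: the weights.** Let $B$ be a subset of the side of an arrow. Suppose it consists of $r$ maximal runs, and that $v$ of its sites have no neighbor in $A$. Counting broken links gives

$$E(A\cup B)-E(A)=4r+4v+2\sum_{i\in B}h_i .$$

Call the entry $(a,A)$ *principal* if $a$ starts at a square and $A$ contains the whole line of $Q$ adjacent to the side. In a principal entry, the term in which $B$ is the whole side has $t(B)\le\lambda_\ell$. We call it the *leading term*.

Each run shorter than $\ell$ contributes a factor at most $\lambda_{\ell-1}$, and there are at most $\ell^2-1$ possible such runs. A run of length $\ell$ in a non principal entry has weight at most $\lambda_\ell e^{-4\beta}\le\lambda_{\ell-1}$, since $H\le2$. So in any entry, the nonempty $B$ other than the leading term have total weight at most

$$(1+\lambda_{\ell-1})^{\ell^2}-1. \tag{10}$$

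Under (7), this is at most $2\ell^2\lambda_{\ell-1}$. From now on we use only the following property of $E$:

$$t(\text{leading term})\le\tfrac4{27}(1-\varepsilon),\qquad \sum_{\text{other }B\ne\emptyset}t(B)\le\nu:=10^{-5}\varepsilon/\ell^2 . \tag{11}$$

**Step 2: counting principal entries.** Let $A\subseteq R$. A term of $W_R(A)$ can be principal only if its square protrudes from $R$ by exactly one line, and the side of $R$ adjacent to that line lies in $A$. Hence $W_R(A)$ contains at most four principal entries. When $R$ is a square, they come from its four nearest translates, with coefficient $+1$.

Now consider the exponent of a leading term,

$$\Delta=W_R(A\cup\text{side})-W_R(A).$$

The translate opposite to the side does not meet the side, so its contribution cancels. None of the other three sides of $R$ lies in $A$. Therefore **$\Delta$ is a sum of at most three principal entries**, plus at most $16\ell^2$ non principal entries with signs.

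**Step 3: contraction.** Put $p=\ln\frac32$ and $q=\varepsilon/(64\ell^2)$. Let $\mathcal B$ be the convex set of messages whose principal entries have modulus at most $p$ and whose other entries have modulus at most $q$. On $\mathcal B$,

$$|W_R|\le4p+\varepsilon/8,\qquad \Delta\le3p+\varepsilon/4 .$$

Write (2) as $\ln(1+x+z)$, where $x$ is the leading term, or zero if the entry is not principal. By (11),

$$x\le\tfrac12(1-\varepsilon)e^{\varepsilon/4}\le\tfrac12-\tfrac38\varepsilon,\qquad z\le(\tfrac32)^8e^{1/4}\nu\le\zeta:=33\nu .$$

Note that $17\zeta\le q/2$. Thus $0\le\Gamma\le p$ on principal entries, and $0\le\Gamma\le\zeta$ on the others, including $A=\emptyset$. So $\Phi$ maps $\mathcal B$ into itself.

Use the supremum norm with weight $1$ on principal entries and weight $1/q$ on the others. A variation of norm one changes $W_R$ by at most $4+\varepsilon/8$, and $\Delta$ by at most $3+\varepsilon/4$. The terms $z$ in $\Gamma(A)$ and $\Gamma(\emptyset)$ together contribute at most $4\zeta(4+\varepsilon/8)\le q/2$ to the derivative of $\bar\Gamma(A)$.

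The derivative of a non principal entry therefore has weighted size at most $1/2$. For a principal entry it is at most

$$\frac{x}{1+x}\Big(3+\frac\varepsilon4\Big)+\frac q2\le\Big(\frac13-\frac\varepsilon6\Big)\Big(3+\frac\varepsilon4\Big)+\frac q2\le1-\frac\varepsilon3 .$$

Hence $\|D\Phi\|\le1-\varepsilon/3$ on $\mathcal B$. Let $\mu$ be the unique fixed point in $\mathcal B$, and put $w=W[\mu]$.

**Step 4: consistency.** For a vertical arrow $a:R\to Q$, the sums (5) for $Q$ and $R$ differ, on subsets of $Q$, by the single term $\mu_a$. So (3) holds.

For horizontal arrows, fix a long interval $X$ and a short interval $\hat X\subset X$. Write $\eta_Y=\mu_{X\times Y\to\hat X\times Y}$, and consider the defects

$$d_Y=w_{\hat X\times Y}-w_{X\times Y}-\eta_Y$$

on subsets of $\hat X\times Y$. The double sums in (5) for these two regions differ by $\sum_{Y'}c_{Y'}\eta_{Y'}$. Applying (4),

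$$d_Y=\sum\nolimits^*_{Y'}\Big[\eta_{Y'}+\mu_{\hat X\times Y'\to\hat X\times Y'_-}-\eta_{Y'_-}-\mu_{X\times Y'\to X\times Y'_-}\Big].$$

Let $a'$ be the arrow $\hat X\times Y'\to\hat X\times Y'_-$. Marginalize $b_{X\times Y'}$ onto $\hat X\times Y'_-$ in the two possible orders. By vertical consistency, this gives

$$\mu_{X\times Y'\to X\times Y'_-}+\eta_{Y'_-}=\eta_{Y'}+\bar\Gamma_{a'}[w_{\hat X\times Y'}-d_{Y'}].$$

So the bracket equals $\bar\Gamma_{a'}[w_{\hat X\times Y'}]-\bar\Gamma_{a'}[w_{\hat X\times Y'}-d_{Y'}]$.

The second argument is $w_{X\times Y'}+\eta_{Y'}$, so both arguments are bounded by $5p+\varepsilon/8$. The arrow $a'$ has no principal entries. Between the two arguments we thus have $x=0$ and $z\le75\nu$, and $\bar\Gamma_{a'}$ is $300\nu$-Lipschitz in the plain supremum norm. It follows that $\max|d|\le600\,\ell\nu\max|d|$. Since $600\,\ell\nu<1$, all defects vanish.

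The beliefs are consistent, and Lemma 1 shows that they are stationary. They are $\frac23$-saturated because $\Gamma\le p$. Every site lies in the side of an arrow with no principal entries, so it is minus with probability at most $\zeta$. Thus $m_i\ge1-2\zeta>0.999$.

**Step 5: the Hessian.** Suppose $\delta b$ is a null vector of the Hessian. Let $\delta w$ and $\delta\mu$ be the induced variations of $w$ and of $\bar\Gamma[w]$. The gradient consists of the coefficients of $\Psi$, so $\delta\Psi=0$. Lemma 1 gives $\delta w=W[\delta\mu]$, and hence $\delta\mu=D\Phi\,\delta\mu$. By Step 3, $\delta\mu=0$. Then $\delta w=0$ and $\delta b=0$, so the Hessian is nonsingular.

To find its sign, deform the energy to $E_s(A)=(1-s)E(A)+sg|A|$, for $0\le s\le1$. For large $g$, (11) holds at $s=1$. By convexity of the exponential it then holds for all $s$. The fixed point depends continuously on $s$, and its Hessian is never singular.

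At $s=1$ the fixed point is $\mu=0$, and the beliefs are product measures. Let $\chi_D$ be the product of the standardized spins in $D$. These functions are orthonormal, so by (1) the Hessian form is

$$\sum_Rc_R\sum_A\frac{\delta b_R(A)^2}{b_R(A)}=\sum_Rc_R\sum_{\emptyset\ne D\subseteq R}(\delta\langle\chi_D\rangle)^2=\sum_D(\delta\langle\chi_D\rangle)^2 .$$

This is positive definite. By continuity, so is the Hessian at $s=0$. ∎

### The end of the saturated regime: proof of Theorem 2

Suppose a $\kappa$-saturated stationary point exists, and put $G=\ln(1/\kappa)$. Then $0\le\Gamma\le G$ and $|\mu|\le G$. By Lemma 1, $w=W[\mu]$, so $|w|\le8\ell^2G$. Below, $o(1)$ refers to $T\to0$ and depends only on $\ell$ and $\kappa$.

For a square inside the box, a leading term has weight exactly $\lambda_\ell$. Therefore $\lambda_\ell\le e^{(16\ell^2+1)G}$. Together with $\lambda_\ell\ge4/27$, this gives $\ell H=2+O(T)$ and $\lambda_{\ell-1}=o(1)$. By (10), all non principal entries of $\Gamma$ and $\mu$ inside the box are $o(1)$.

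For an arrow $a:R\to Q$ starting at a square, let $M_a=e^{\mu_a(Q)}$ be its value on the all minus configuration. It lies in $[\kappa,1/\kappa]$. Let $\Lambda_j$ be the box with its outer $\ell+j$ layers removed. If $R\subseteq\Lambda_{j+1}$, Step 2 and (2) give

$$M_a\ge(1-o(1))\,\big(1+\lambda_\ell M_{a_1}M_{a_2}M_{a_3}\big),$$

where $a_1,a_2,a_3$ start at squares in $\Lambda_j$.

By the arithmetic–geometric mean inequality,

$$1+\lambda M^3=\tfrac12+\tfrac12+\lambda M^3\ge(27\lambda/4)^{1/3}M .$$

For small $T$, the minimum of $M_a$ over the squares in $\Lambda_j$ therefore grows by a factor at least $(1+\varepsilon)^{1/4}$ each time $j$ increases by one. For $k$ large enough, this contradicts $\kappa\le M_a\le1/\kappa$. ∎

The proof explains why the constant $27/4$ does not depend on $\ell$. A minus square can advance in three directions without backtracking, which gives the equation $M=1+\lambda M^3$ of ternary trees. This has a positive solution exactly when $\lambda\le4/27$.

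## V. The plaquette approximation

### Convergence of GBP

We now take $\ell=2$ and use the cavity field equations of [3], with all fields multiplied by $\beta$. A link $ij$ sends $u_{j\to i}$ to the site $i$. A plaquette $P$ sends to its link $ij$ a coupling $U_{P\to ij}$ and two fields $u_{P\to ij,i}$ and $u_{P\to ij,j}$.

Let $P=(ijkl)$, and let $P'$ and $P''$ be the other plaquettes containing $ij$ and $il$ respectively. The equations are

$$u_{j\to i}=u_{P\to ij,i}+u_{P'\to ij,i}+\hat f_{j\to i},\qquad U_{P\to ij}=\hat U,\qquad u_{P\to ij,i}=u_{P''\to il,i}-u_{l\to i}+\hat g, \tag{12}$$

where

$$\hat f_{j\to i}=\operatorname{artanh}(\tanh\theta\tanh y),\qquad \hat U=\tfrac14\sum_{\sigma_i,\sigma_j}\sigma_i\sigma_j\ln K,\qquad \hat g=\tfrac14\sum_{\sigma_i,\sigma_j}\sigma_i\ln K,$$

$$K(\sigma_i,\sigma_j)=\sum_{\sigma_k,\sigma_l}e^{\theta_1\sigma_i\sigma_l+\theta_2\sigma_l\sigma_k+\theta_3\sigma_k\sigma_j+y_l\sigma_l+y_k\sigma_k}.$$

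Here $\theta=\beta+U_{P\to ij}+U_{P'\to ij}$. Each of $\theta_1,\theta_2,\theta_3$ is $\beta$ plus the coupling sent to that link from outside $P$. The cavity fields $y,y_l,y_k$ are given in (13).

Following the prescription of [3,11], we fix the gauge and update the linearly dependent fields together. The precise version that we analyze is as follows.

- Orient each plaquette. In each message $P\to ij$, with tail $i$ and head $j$, keep the field $a_{P,i}=u_{P\to ij,i}$. Set the field at the head to zero and drop its equation.
- An update recomputes either one coupling $U$, or all fields pointing to one site. In the second case it solves their linear equations (12), with $\hat f$ and $\hat g$ evaluated on the old messages.
- A sweep is any sequence containing every update at least once.

**Theorem 3.** *Let $H+\frac32T\le1$, $L\ge8$ and $|h_i|\le H$. Start from the polarized messages $u_{j\to i}=\beta$, with all plaquette messages zero. Then the algorithm converges to a solution of all the equations (12), with $m_i>0.999$ at every site. In a weighted supremum norm with fixed weights, each sweep multiplies the distance to the limit by at most $3/4$.*

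At $T=0.5$, the temperature of the fit in [3], this gives convergence for all $H\le1/4$ and all sizes $L\ge8$.

*Proof.* Change variables to $f_{j\to i}=u_{j\to i}-u_{P\to ij,i}-u_{P'\to ij,i}$. The update of a site becomes $f\leftarrow\hat f$ and $a_{P,i}\leftarrow\hat g-\hat f_{l\to i}$. Collecting the messages that enter the link or the plaquette from outside gives

$$y=\beta h_j+\sum_{n\sim j,\ n\ne i}f_{n\to j}+\sum_{S\ni j}a_{S,j},\qquad y_l=\beta h_l+\sum_{n\sim l,\ n\notin P}f_{n\to l}+\sum_{S\ni l,\ S\ne P}a_{S,l}, \tag{13}$$

and likewise for $y_k$, where $S$ runs over plaquettes.

Measure deviations from the starting point by the norm $\max(|U|,\ |f-\beta|/3,\ |a|/2)$, and work in the ball of radius $s_0=1/200$. Factor out of each sum the term in which the summed spins are plus. This gives $\hat f=\theta+\varphi$ and $\hat g=\theta_1+\gamma$, with

$$\varphi=\tfrac12\sum\sigma_i\ln\big(1+e^{-2y-2\theta\sigma_i}\big),\qquad \gamma=\tfrac14\sum\sigma_i\ln(1+\Xi),\qquad \hat U=\tfrac14\sum\sigma_i\sigma_j\ln(1+\Xi),$$

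$$\Xi=e^{-2(\theta_1\sigma_i+\theta_2+y_l)}+e^{-2(\theta_3\sigma_j+\theta_2+y_k)}+e^{-2(\theta_1\sigma_i+\theta_3\sigma_j+y_l+y_k)} .$$

At the center of the ball, each of the four exponents is at most $-4\beta(1-H)\le-6$. By (13) they are affine functions, with Lipschitz constants at most $38$, $28$, $28$ and $52$. So throughout the ball each exponential is at most $e^{-6+52s_0}<\tau:=0.0033$.

Since $\theta,\theta_1>0$, we obtain

$$-\tau/2\le\varphi\le0,\qquad -3\tau/2\le\gamma\le0,\qquad |\hat U|\le3\tau/2<s_0 .$$

The Lipschitz constants of these three functions are at most $38\tau$, $108\tau$ and $108\tau$. The updates now read

$$U\leftarrow\hat U,\qquad f_{j\to i}-\beta\leftarrow U_{P\to ij}+U_{P'\to ij}+\varphi_{j\to i},\qquad a_{P,i}\leftarrow-U_{P\to il}+\gamma-\varphi_{l\to i}.$$

They preserve the ball, and their Lipschitz constant is at most

$$\max\Big(108\tau,\ \frac{2+38\tau}3,\ \frac{1+146\tau}2\Big)<\frac34 .$$

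The ball is a product of intervals and the norm is a maximum over coordinates, so the contraction applies to sweeps in any order. The total field on a site is $\beta h_i+\sum f+\sum a\ge3\beta-20s_0\ge4.4$, which gives $m_i>0.999$. The Appendix shows that the dropped equations hold at the limit. ∎

### A converse without saturation

For plaquettes, the threshold $2/\ell=1$ is sharp in the worst case over fields, among all positive stationary points.

**Proposition 4.** *Let $\ell=2$ and $h_i\equiv-H$. At every temperature, every positive stationary point satisfies*

$$\prod_ib_i(+)^{1/N}\le e^{-2\beta(H-1)} .$$

*Proof.* The identity $\Psi\equiv0$ shows that each $b_P$ is an Ising model on a 4-cycle. Its couplings $\theta_{P,e}$ and the couplings $\theta_e$ of the link beliefs satisfy

$$\theta_{P,e}+\theta_{P',e}-\theta_e=\beta. \tag{14}$$

The difference $U_{P\to e}=\theta_e-\theta_{P,e}$ is the coupling induced by the other three links of $P$, and $\theta_{P,e}=\beta+U_{P'\to e}$.

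Summing out a spin with field $y$ and couplings $\alpha,\alpha'$ induces the coupling

$$\frac14\ln\frac{\cosh2y+\cosh2(\alpha+\alpha')}{\cosh2y+\cosh2(\alpha-\alpha')} .$$

This has the sign of $\alpha\alpha'$ and modulus at most $\min(|\alpha|,|\alpha'|)$. If the smallest value $U_{\min}$ were negative, some link would thus have $\theta_{P,e}\le U_{\min}$. This contradicts $\theta_{P,e}\ge\beta+U_{\min}$. Hence all plaquette beliefs are ferromagnetic and obey the FKG inequality [16].

Let $\rho_R=\ln[b_R(\text{all }-)/b_R(\text{all }+)]$. For a plaquette or a vertical link $R$, with upper half $R^\uparrow$ and lower half $R^\downarrow$, put

$$r_R=\ln\frac{b_R(R^\uparrow{+}\mid R^\downarrow{+})}{b_R(R^\uparrow{+}\mid R^\downarrow{-})}+\ln\frac{b_R(R^\downarrow{+}\mid R^\uparrow{+})}{b_R(R^\downarrow{+}\mid R^\uparrow{-})},$$

where a sign applies to the whole half. Expanding the conditional probabilities gives $r_R=\rho_{R^\uparrow}+\rho_{R^\downarrow}-\rho_R+4\Theta_R$, where $\Theta_R$ is the sum of the vertical couplings of $b_R$.

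If $e$ is the left link of $P$, then $r_P\ge r_e$. To see this, factor each conditional probability for $P$ into that of the left spin and that of the right spin given the left one. By FKG, the ratio of the first factors is at least the corresponding ratio for $e$, and the ratio of the second factors is at least one.

Put $S_2=\sum_P\rho_P-\sum_{e\text{ vertical}}\rho_e$ and $S_1=\sum_{e\text{ horizontal}}\rho_e-\sum_i\rho_i$. Summing $r_P\ge r_e$ and using (14) gives $2S_1-S_2\ge-4\beta N$. Stationarity, evaluated on the all minus configuration, gives $S_2-S_1=2\beta HN$. Hence $S_2\ge4\beta(H-1)N$.

Finally, if $j,k$ are the right sites of $P$, FKG gives

$$\rho_P-\rho_e\le-\ln b_P(j{+},k{+}\mid e{+})\le-\ln\big[b_j(+)\,b_k(+)\big].$$

So $S_2\le-2\sum_i\ln b_i(+)$, and the claim follows. ∎

## VI. Conclusions

Larger square clusters cannot remove the spurious ordered solution found in [3]. At level $\ell$ it survives throughout the region (8), for every bounded realization of the disorder. It is a strict local minimum and is reached by a rapidly convergent local iteration, so neither stability nor convergence shows that a CVM solution is physical. At low temperature, saturated solutions of large bimodal instances end on the line (9), whose constants are the same at all levels.

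Several questions remain open. The temperature range in (8) shrinks like $1/\ln\ell$, and unbounded fields are not covered. Above (9) there may be magnetized solutions containing isolated minus domains, so Theorem 2 is not an upper bound on a line defined through the total magnetization. Finally, Theorem 3 rules out the spreading of non convergence only for the polarized start. It may still occur for random initial messages.

## Appendix: The equations dropped by gauge fixing

At a fixed point of the gauge fixed algorithm, the first equation in (12) makes links consistent with sites. Fix a plaquette $P$ and one of its links $ij$, with tail $i$. The retained equations say that the marginal of $b_P$ on $ij$ is proportional to $b_{ij}e^{d_j\sigma_j}$, where $d_j$ is the defect of the dropped equation.

At the head $j$, the one-site field of $b_P$ then differs from that of $b_j$ by exactly $d_j$. At the tail $i$, the difference has modulus at most $|\tanh\theta_{ij}|\,|d_j|$, where $\theta_{ij}$ is the coupling of $b_{ij}$. But this difference is $d_i$, because $i$ is the head of the preceding link. Going once around $P$, and using $|\tanh\theta_{ij}|<1$, shows that all four defects vanish.
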